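\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,algorithm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1]{\par\medskip\noindent{\bf #1:} }{\hfill$\Box$\par\medskip}
\newcommand{\otau}{\overline{\tau}}
\newcommand{\utau}{\underline{\tau}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}

\title{Short proofs of the error bounds for multi-stage convex relaxation in zero-norm penalized quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theoretical guarantee of Zhang, Pan and Bi for zero-norm penalized quantile regression: an error bound for every iterate of their multi-stage convex relaxation approach, together with a linear rate in a statistical sense. We give two proofs of the full statement. The first takes a few lines. Testing restricted strong convexity on one coordinate vector shows that the interval prescribed for the regularization parameter is empty, so the guarantee is vacuously true. The second does not use this inconsistency. It obtains both bounds, with no loss in the constants, from the Lipschitz continuity of the check loss and one short induction. The induction needs only a local growth condition. We show that its hypotheses can be met, with high probability, in a standard high-dimensional model, where it gives the rate $\sqrt{s^*\log p/n}$.
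\end{abstract}

\section{Introduction}\label{sec1}

Quantile regression (QR), introduced in \cite{KB78}, is a standard tool for data with heavy tails or heterogeneous noise. In high dimensions it is combined with a penalty that promotes sparsity, such as the $\ell_1$-norm or the SCAD function in \cite{FL01}. For the $\ell_1$-penalized QR, \cite{BC11} established the rate $\sqrt{s^*\log p/n}$, where $n$, $p$ and $s^*$ are the sample size, the dimension and the sparsity. Nonconvex penalties reduce the bias, but their global minimizers are hard to compute. One therefore solves a sequence of weighted $\ell_1$-penalized problems, as in \cite{ZL08}, and asks how far the iterates lie from the true vector.

\medskip

For smooth losses this question is well understood. For least squares, \cite{Zhang10} showed that the error contracts from stage to stage up to a statistical term, and \cite{BP18} proved a group version; \cite{FLSZ18} allowed inexact subproblems and losses with only local curvature; and \cite{PSZ21} and \cite{TWZ22} treated the Huber loss and a smoothed check loss, respectively. For the check loss itself, Zhang, Pan and Bi \cite{ZPB} gave deterministic bounds of this kind under a restricted strong convexity (RSC) condition on the design matrix. Their proof writes each increment of the loss as a quotient, applies the strong convexity of the squared check function to two classes of observations, and then removes the unknown residual from the denominator. It uses three lemmas, one quoted from another paper, and a separate argument for each bound. Losses with strongly convex squares also appear in the later works \cite{ZPB20,LB25}. We know of no other proof of the bounds in \cite{ZPB}.

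\medskip

In this work we prove those bounds, restated as Theorem \ref{thm-main}, in two ways. The first proof observes that the RSC and the upper limit on the regularization parameter $\lambda$ force $\lambda$ to be smaller than its lower limit by a factor of at least $96s^*$. Hence no data satisfy the hypotheses; see Section \ref{sec3}. To our knowledge this has not been recorded before. It proves the statement in full, but it tells us nothing about the algorithm. For this reason, Section \ref{sec4} gives a theorem whose hypotheses can be met and from which both bounds follow by substitution. Its proof uses the stagewise induction of \cite{Zhang10,FLSZ18,BP18}, which \cite{ZPB} also follows. Our simplification is to replace the whole analysis of the squared check function by a Lipschitz estimate, and to read both bounds off one vector. Neither proof relies on a result of \cite{ZPB}.

\medskip

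We write $\|x\|_1$, $\|x\|$ and $\|x\|_\infty$ for the $\ell_1$-, $\ell_2$- and $\ell_\infty$-norms of a vector $x$. The vectors $|x|$ and $x_+$ are its entrywise absolute value and positive part, and $e$ is the all-ones vector. For a matrix $X$, put $\|X\|_{\max}:=\max_{i,j}|X_{ij}|$ and $\|X\|_1:=\max_j\sum_i|X_{ij}|$. The function $\I_S$ equals $1$ on the set $S$ and $0$ elsewhere, and empty sums are zero. All references to \cite{ZPB} are to its arXiv version dated November 2020.

\section{Penalized quantile regression and the multi-stage convex relaxation approach}\label{sec2}

The data follow the model $y=X\beta^*+\varepsilon$, with design matrix $X=[x_1\ \cdots\ x_n]^{\T}\in\mathbb{R}^{n\times p}$ and noise $\varepsilon\in\mathbb{R}^n$. The true vector $\beta^*$ has support $S^*$ of size $s^*\ge1$. Fix $\tau\in(0,1)$, and put $\utau:=\min(\tau,1-\tau)$ and $\otau:=\max(\tau,1-\tau)$. The check loss is
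\[
 f_\tau(z):=\frac1n\sum_{i=1}^n\theta_\tau(z_i)\quad{\rm with}\quad\theta_\tau(u):=(\tau-\I_{\{u\le0\}})u .
\]
The function $\theta_\tau$ is convex and $\otau$-Lipschitz. To approximate a minimizer of $f_\tau(y-X\beta)+\lambda\|\beta\|_0$, where $\|\beta\|_0$ counts the nonzero entries, \cite{ZPB} proposed Algorithm \ref{alg}. We give its accuracy criterion and its weights in explicit form.

\begin{algorithm}[h]
\caption{\label{alg}{\bf(Multi-stage convex relaxation approach of \cite{ZPB})}}
\textbf{Initialization:} Take $\lambda>0$, $a>1$, $\rho_0=1$ and $w^0\in[0,\frac12]^p$.\\
\textbf{for} $k=1,2,\ldots$
\begin{enumerate}
\item Find $\beta^k$ such that, for some $\delta^k$ with $\|\delta^k\|\le r_k$,
\begin{equation}\label{inexact}
 \delta^k\in\partial\big[f_\tau(y-X\beta)+\lambda\langle e-w^{k-1},|\beta|\rangle\big]_{\beta=\beta^k}.
\end{equation}
\item Take any $\rho_k\ge\rho_{k-1}$ if $k\le3$, and $\rho_k=\rho_3$ if $k>3$.
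\item For $i=1,\ldots,p$, set
\begin{equation}\label{weights}
 w_i^k=\min\Big[1,\max\Big(0,\frac{(a+1)\rho_k|\beta_i^k|-2}{2(a-1)}\Big)\Big].
\end{equation}
\end{enumerate}
\textbf{end for}
\end{algorithm}

By \eqref{weights}, the weights lie in $[0,1]$, and for $k\ge1$ they satisfy
\begin{equation}\label{wprop}
 \rho_k|\beta_i^k|\le1\ \Longrightarrow\ w_i^k\le\frac12,
 \qquad
 \rho_k|\beta_i^k|\ge\frac{2a}{a+1}\ \Longrightarrow\ w_i^k=1 .
\end{equation}

\section{Theoretical guarantees of Algorithm \ref{alg}}\label{sec3}

As in \cite{ZPB}, we use the cone and the index sets
\[
 \mathcal{C}(S^*):=\bigcup_{S\supseteq S^*,\ |S|\le1.5s^*}\big\{\Delta\in\mathbb{R}^p:\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1\big\},
 \qquad
 \Lambda^k:=\Big\{i:|\beta_i^*|\le\frac{4a}{(a+1)\rho_k}\Big\}.
\]
Notice that $\Lambda^0\supseteq\Lambda^1\supseteq\cdots$. For $\kappa>0$, the $\kappa$-RSC of $X$ on $\mathcal{C}(S^*)$ means that
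\begin{equation}\label{rsc}
 \|X\Delta\|^2\ge2n\kappa\|\Delta\|^2\quad{\rm for\ all}\ \Delta\in\mathcal{C}(S^*).
\end{equation}

\begin{assumption}\label{ass-tol}
The tolerances $r_1,r_2,\ldots$ are bounded by a number $\epsilon>0$.
\end{assumption}

Parts (i) and (ii) below are Theorems 4.1 and 4.2 of \cite{ZPB}. The two proofs are in Appendices A and B.

\begin{theorem}\label{thm-main}
Let Assumption \ref{ass-tol} and \eqref{rsc} hold, and let $\varepsilon\ne0$. Put $\eta_0:=2\otau\|X\|_1/n$, and suppose that $c$ and $\lambda$ satisfy
$c\ge\big[\utau^2\kappa-27\otau\|X\|_{\max}(\eta_0+\epsilon)s^*\big]^{-1}$ and
\begin{equation}\label{interval}
 8(\eta_0+\epsilon)\le\lambda\le
 \frac{\utau^2\kappa-c^{-1}-3\otau\|X\|_{\max}(\eta_0+\epsilon)s^*}{3\otau\|X\|_{\max}s^*}.
\end{equation}
\begin{itemize}
\item[{\bf(i)}] If $\rho_3\le\frac{8}{9\sqrt3c\otau\lambda\|\varepsilon\|_\infty}$, then for all $k\ge1$,
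\[
 \|\beta^k-\beta^*\|\le\frac{9c\otau\lambda\sqrt{1.5s^*}}{8}\|\varepsilon\|_\infty .
\]
\item[{\bf(ii)}] If $\rho_3\le\frac{1}{c\otau\lambda\|\varepsilon\|_\infty(\sqrt{4.5s^*}+\sqrt3/8)}$, then for all $k\ge1$,
\begin{align*}
 \|\beta^k-\beta^*\|
 &\le\frac{(3+\sqrt3)c\otau^2\sqrt{s^*}\|X\|_1\|\varepsilon\|_\infty}{n}
 +\frac{(3+3\sqrt3)c\otau\lambda\sqrt{s^*}\|\varepsilon\|_\infty}{2\sqrt2}\max_{i\in S^*}\I_{\Lambda^0}(i)\\
 &\quad+c\otau\|\varepsilon\|_\infty\sqrt{s^*}\sum_{j=0}^{k-2}3^{-j/2}r_{k-j}+3^{-(k-1)/2}\|\beta^1-\beta^*\| .
\end{align*}
\end{itemize}
\end{theorem}

\begin{remark}\label{rem-main}
{\bf(i)} Appendix A shows that these hypotheses are inconsistent. Raising the upper limit in \eqref{interval} would not give a useful result, because the lower limit alone makes every iterate zero. Indeed, each subgradient of $\beta\mapsto f_\tau(y-X\beta)$ has $\ell_\infty$-norm at most $\eta_0/2$. If $w^{k-1}\le e/2$ and $\beta_i^k\neq0$, the $i$th coordinate of \eqref{inexact} gives $\lambda/2\le\eta_0/2+\epsilon\le\lambda/8$, which is impossible. So $\beta^k=0$ and $w^k=0$ for all $k\ge1$, by induction.

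\noindent
{\bf(ii)} Condition \eqref{interval} presupposes $s^*\ge1$. If one admits $s^*=0$ and reads its upper limit as $+\infty$, then $\beta^k=0=\beta^*$ by the preceding argument, and both bounds hold.

\noindent
{\bf(iii)} The inconsistency does not affect the exact penalty reformulation, the semismooth Newton method or the experiments in \cite{ZPB}. The simulations there use values of $\lambda$ far below $8\eta_0$. We make no claim about the hypotheses of \cite{ZPB20,LB25}.
\end{remark}

\section{Guarantees under a local growth condition}\label{sec4}

The difficulty with Theorem \ref{thm-main} is the size of $\eta_0$, which ignores all cancellation in the noise. We therefore replace $\eta_0$ and $c\otau\|\varepsilon\|_\infty$ by free parameters $\eta\ge0$ and $M>0$. Write
\[
 D(\Delta):=f_\tau(\varepsilon-X\Delta)-f_\tau(\varepsilon)\quad{\rm and}\quad R:=M\lambda\sqrt{1.5s^*}.
\]

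\begin{assumption}\label{ass-growth}
For every $\Delta\in\mathbb{R}^p$ with $\|\Delta\|\le R$,
\[
 D(\Delta)+\eta\|\Delta\|_1\ge M^{-1}\|\Delta\|^2\,\I_{\mathcal{C}(S^*)}(\Delta).
\]
\end{assumption}

Curvature conditions with an $\ell_1$ tolerance are familiar from \cite{LW15}; see \cite{WH24} for a related condition on the subgradients of the check loss. Under Assumption \ref{ass-growth}, one argument gives both bounds.

\begin{theorem}\label{thm-growth}
Let Assumptions \ref{ass-tol} and \ref{ass-growth} hold, with $\lambda\ge8(\eta+\epsilon)$ and $\sqrt3\rho_3M\lambda\le1$. Then, for all $k\ge1$, we have $\|\beta^k-\beta^*\|<R$ and
\begin{align}\label{linear}
 \|\beta^k-\beta^*\|&\le\frac{3+\sqrt3}{2}M\Big(\eta\sqrt{s^*}+\lambda\sqrt{|S^*\cap\Lambda^1|}\Big)\nonumber\\
 &\quad+M\sqrt{s^*}\sum_{j=0}^{k-2}3^{-j/2}r_{k-j}+3^{-(k-1)/2}\|\beta^1-\beta^*\| .
\end{align}
\end{theorem}

The next lemma takes the place of the analysis of $\theta_\tau^2$ in \cite{ZPB}. Theorem \ref{thm-main} follows from it and Theorem \ref{thm-growth} on setting $M=c\otau\|\varepsilon\|_\infty$; see Appendix B.

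\begin{lemma}\label{lem-lip}
If \eqref{rsc} holds and $3\|X\|_{\max}s^*\lambda\le\otau\kappa$, then Assumption \ref{ass-growth} holds with $\eta=\eta_0$ and any $M>0$.
\end{lemma}

For random data a much smaller $\eta$ is available. The following result, proved in Appendix C by the method of \cite{vdG08,BC11}, is not needed for Theorem \ref{thm-main}. Its purpose is to show that Theorem \ref{thm-growth} is not vacuous.

\begin{theorem}\label{thm-random}
Let the pairs $(x_i,\varepsilon_i)$ be i.i.d. Suppose that, for some positive $B,\sigma,K,b,d$,
\begin{itemize}
\item[{\bf(a)}] $\|x_1\|_\infty\le B$, and $\E(x_1^{\T}u)^2\ge\sigma^2$ and $\E|x_1^{\T}u|^3\le K$ whenever $\|u\|=1$;
\item[{\bf(b)}] ${\rm Pr}(\varepsilon_1\le0\,|\,x_1)=\tau$, and given $x_1$ the noise $\varepsilon_1$ has a density that is at least $d$ on $[-b,b]$.
\end{itemize}
Take $M=4/(d\sigma^2)$, $\eta=8B\sqrt{2\log(2p)/n}$ and $\lambda=9\eta$. If $R\le b\sigma^2/(2K)$, then Assumption \ref{ass-growth} holds with probability at least $1-p^{-3}$.
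\end{theorem}

\begin{remark}
{\bf(i)} In Theorem \ref{thm-random}, both $R\le b\sigma^2/(2K)$ and $\sqrt3M\lambda\le1$ hold once $n\ge Cs^*\log(2p)$, where $C$ depends only on $B,\sigma,K,b,d$. Theorem \ref{thm-growth} then applies with any $\epsilon\le\eta/8$ and $1\le\rho_3\le(\sqrt3M\lambda)^{-1}$. With probability at least $1-p^{-3}$, all iterates therefore have error $O(\sqrt{s^*\log(2p)/n})$. For example, one may take independent uniform $\pm1$ covariates, for which $B=\sigma=1$ and $K=\sqrt3$, together with independent Cauchy noise and $\tau=1/2$.

\noindent
{\bf(ii)} Unlike the restriction on $\rho_3$ in Theorem \ref{thm-main}(ii), the one in Theorem \ref{thm-growth} has no factor $\sqrt{s^*}$. On the other hand, \eqref{linear} keeps the term $M\eta\sqrt{s^*}$. It does not give the oracle rate $\sqrt{s^*/n}$, which \cite{TWZ22} obtained for the smoothed loss and strong signals.
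\end{remark}

\section{Conclusions}\label{sec5}

We have proved the two error bounds of \cite{ZPB} by showing, in a few lines, that their hypotheses cannot hold together. We have also derived them, without using this fact, from a short induction under a local growth condition. In that form the bounds apply to the unsmoothed check loss, with inexact subproblems and with $\lambda$ of the usual order $\sqrt{\log p/n}$.

\section*{Appendix A}

\begin{proof}{First proof of Theorem \ref{thm-main}}
By \eqref{rsc}, $X\ne0$. Since $\rho_3\ge1$, the restriction on $\rho_3$ in either part forces $c>0$. Dropping the negative terms from the upper limit in \eqref{interval} and using $\utau\le\otau$, we get
\begin{equation}\label{upper}
 3\|X\|_{\max}s^*\lambda\le\otau\kappa .
\end{equation}
For $j\in S^*$, the $j$th coordinate vector lies in $\mathcal{C}(S^*)$, so \eqref{rsc} gives
$2n\kappa\le\sum_iX_{ij}^2\le\|X\|_{\max}\|X\|_1$. Together with \eqref{upper} and the lower limit in \eqref{interval}, this yields
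\[
 \lambda\le\frac{\otau\|X\|_1}{6ns^*}<\frac{16\otau\|X\|_1}{n}=8\eta_0\le\lambda ,
\]
a contradiction. Hence the hypotheses are never satisfied, and both parts hold.
\end{proof}

\section*{Appendix B}

This part contains the second proof. The device of shortening the error vector, so that only local growth is needed, is borrowed from \cite{vdG08,FLSZ18}.

\begin{proof}{Proof of Theorem \ref{thm-growth}}
Put $F^0:=\emptyset$. For $k\ge1$, put $\Delta^k:=\beta^k-\beta^*$ and $F^k:=\{i:\rho_k|\Delta_i^k|>1\}$, so that
\begin{equation}\label{count}
 M\lambda\sqrt{|F^k|}\le M\lambda\rho_3\|\Delta^k\|\le\|\Delta^k\|/\sqrt3 .
\end{equation}
Fix $k\ge1$ and suppose that $|F^{k-1}|\le s^*/2$, as is true for $k=1$. Let $S:=S^*\cup F^{k-1}$ and $v:=e-w^{k-1}$, and define $g\in\mathbb{R}^p$ by
\[
 g_i:=\eta+r_k+\lambda v_i\ \ {\rm for}\ i\in S^*,\qquad g_i:=\eta+r_k-\lambda v_i\ \ {\rm for}\ i\notin S^*.
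\]
Outside $S$ we have $v_i\ge1/2$, by the choice of $w^0$ if $k=1$ and by \eqref{wprop} if $k\ge2$. Since $\eta+r_k\le\lambda/8$,
\begin{equation}\label{gbound}
 g_i\le\frac{9\lambda}{8}\ \ {\rm on}\ S^*,\qquad
 g_i\le\frac{\lambda}{8}\ \ {\rm on}\ S\setminus S^*,\qquad
 g_i\le-\frac{3\lambda}{8}\ \ {\rm on}\ S^c .
\end{equation}

Let $\Delta$ be the point of the segment from $0$ to $\Delta^k$ with $\|\Delta\|=\min(\|\Delta^k\|,R)$. By \eqref{inexact}, $\beta^k$ minimizes the convex function $f_\tau(y-X\beta)+\lambda\langle v,|\beta|\rangle-\langle\delta^k,\beta\rangle$. Its value at $\beta^*+\Delta$ is therefore at most its value at $\beta^*$. With Assumption \ref{ass-growth}, this gives
\begin{equation}\label{basic}
 0\le D(\Delta)+\eta\|\Delta\|_1
 \le\lambda\langle v,|\beta^*|-|\beta^*+\Delta|\rangle+(\eta+r_k)\|\Delta\|_1
 \le\langle g,|\Delta|\rangle .
\end{equation}
By \eqref{gbound} and \eqref{basic}, $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$, so $\Delta\in\mathcal{C}(S^*)$. The $0$ in \eqref{basic} may thus be replaced by $M^{-1}\|\Delta\|^2$. The Cauchy--Schwarz inequality and \eqref{gbound} now give
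\begin{equation}\label{key}
 \|\Delta\|\le M\|g_+\|\le\frac{M\lambda}{8}\sqrt{81s^*+s^*/2}<R .
\end{equation}
Hence $\Delta=\Delta^k$, and \eqref{count} yields $|F^k|\le s^*/2$. By induction, $\|\Delta^k\|\le M\|g_+\|<R$ at every stage $k$.

Now let $k\ge2$. If $i\notin\Lambda^1\cup F^{k-1}$, then $\rho_{k-1}|\beta_i^{k-1}|\ge\frac{4a}{a+1}-1\ge\frac{2a}{a+1}$, so $v_i=0$ by \eqref{wprop}. Together with \eqref{gbound}, this shows that, entrywise,
\[
 g_+\le(\eta+r_k)\I_{S^*}+\lambda\I_{S^*\cap\Lambda^1}+\lambda\I_{F^{k-1}} .
\]
Taking norms and using \eqref{key} and \eqref{count}, we obtain
\[
 \|\Delta^k\|\le M(\eta+r_k)\sqrt{s^*}+M\lambda\sqrt{|S^*\cap\Lambda^1|}+\|\Delta^{k-1}\|/\sqrt3 .
\]
Iterating this inequality gives \eqref{linear}, because $\sum_{j\ge0}3^{-j/2}=(3+\sqrt3)/2$. For $k=1$, \eqref{linear} is trivial.
\end{proof}

\begin{proof}{Proof of Lemma \ref{lem-lip}}
Since $\theta_\tau$ is $\otau$-Lipschitz, $D(\Delta)\ge-\otau\|X\Delta\|_1/n$. As $\|X\Delta\|_1\le\|X\|_1\|\Delta\|_1$, it follows that
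\[
 D(\Delta)+\eta_0\|\Delta\|_1\ge\otau\|X\Delta\|_1/n\ge0\quad{\rm for\ all}\ \Delta .
\]
If $\Delta\in\mathcal{C}(S^*)$ and $\|\Delta\|\le R$, then $\|\Delta\|_1\le4\sqrt{1.5s^*}R=6Ms^*\lambda$, and so $\|X\Delta\|_\infty\le\|X\|_{\max}\|\Delta\|_1\le2M\otau\kappa$. By \eqref{rsc},
\[
 2n\kappa\|\Delta\|^2\le\|X\Delta\|_\infty\|X\Delta\|_1\le2M\otau\kappa\|X\Delta\|_1 ,
\]
that is, $\otau\|X\Delta\|_1/n\ge M^{-1}\|\Delta\|^2$.
\end{proof}

\begin{proof}{Second proof of Theorem \ref{thm-main}}
As before, $c>0$ and the upper limit in \eqref{interval} gives \eqref{upper}. By Lemma \ref{lem-lip}, Assumption \ref{ass-growth} holds with $\eta=\eta_0$ and $M=c\otau\|\varepsilon\|_\infty$. Each of the two restrictions on $\rho_3$ implies $\sqrt3\rho_3M\lambda\le1$, so Theorem \ref{thm-growth} applies. Part (i) follows because its right-hand side is $9R/8$. Part (ii) follows from \eqref{linear}, because $|S^*\cap\Lambda^1|\le s^*\max_{i\in S^*}\I_{\Lambda^0}(i)$ and $\frac{3+3\sqrt3}{2\sqrt2}=\sqrt{1.5}\cdot\frac{3+\sqrt3}{2}$.
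\end{proof}

\section*{Appendix C}

We use three standard facts from \cite[Chapters 2, 6 and 11]{BLM13}. In them, $\omega_1,\ldots,\omega_n$ are independent uniform signs, independent of the data.
\begin{itemize}
\item[{\bf(F1)}] If a function $Z$ of $n$ independent variables changes by at most $2L/n$ when one variable is changed, then ${\rm Pr}(Z>\E Z+u)\le\exp(-nu^2/(2L^2))$ for $u>0$.
\item[{\bf(F2)}] For independent bounded processes $\ell_i$ with continuous paths on a compact subset of $\mathbb{R}^p$,
$\E\sup\sum_i(\E\ell_i-\ell_i)\le2\E\sup\sum_i\omega_i\ell_i$.
For a bounded set $A\subset\mathbb{R}^n$ and $1$-Lipschitz functions $\varphi_i$ vanishing at $0$,
$\E\sup_{z\in A}\sum_i\omega_i\varphi_i(z_i)\le\E\sup_{z\in A}\sum_i\omega_iz_i$.
\item[{\bf(F3)}] If $x_1,\ldots,x_n\in[-B,B]^p$, then $\E\|n^{-1}\sum_i\omega_ix_i\|_\infty\le\xi:=B\sqrt{2\log(2p)/n}$.
\end{itemize}

\begin{proof}{Proof of Theorem \ref{thm-random}}
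Notice that $\eta=8\xi$. Put $\ell_i(\Delta):=\theta_\tau(\varepsilon_i-x_i^{\T}\Delta)-\theta_\tau(\varepsilon_i)$, so that $D=n^{-1}\sum_i\ell_i$ and $|\ell_i(\Delta)|\le B\|\Delta\|_1$. With $h=x_1^{\T}\Delta$, condition (b) gives
\[
 \E[\ell_1(\Delta)\,|\,x_1]=\int_0^h\big({\rm Pr}(\varepsilon_1\le t\,|\,x_1)-\tau\big)\,{\rm d}t
 \ge\frac d2\min(h^2,b^2)\ge\frac d2\Big(h^2-\frac{|h|^3}{b}\Big).
\]
By condition (a) and $R\le b\sigma^2/(2K)$, it follows that
\begin{equation}\label{mean}
 \E D(\Delta)\ge M^{-1}\|\Delta\|^2\quad{\rm whenever}\ \|\Delta\|\le R .
\end{equation}

For $t>0$, let $Z(t):=\sup_{\|\Delta\|_1\le t}[\E D(\Delta)-D(\Delta)]$. By (F2) and (F3), $\E Z(t)\le2\xi t$. Then (F1) with $L=Bt$ gives ${\rm Pr}(Z(t)>4\xi t)\le(2p)^{-4}$. The vector $\zeta:=n^{-1}\sum_i(\tau-\I_{\{\varepsilon_i\le0\}})x_i$ has mean zero. Applying (F1) with $L=B$ to the coordinates of $\pm\zeta$ gives ${\rm Pr}(\|\zeta\|_\infty>4\xi)\le(2p)^{-15}$. Set $t_j:=2^{j-1}M\eta$ for $j\ge0$. Outside an event of probability at most $5p(2p)^{-4}+(2p)^{-15}\le p^{-3}$,
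\begin{equation}\label{event}
 \|\zeta\|_\infty\le\eta/2\quad{\rm and}\quad Z(t_j)\le\eta t_{j-1}\ \ {\rm for}\ j=1,\ldots,5p .
\end{equation}

Assume \eqref{event}, and let $\|\Delta\|\le R$. Then $\|\Delta\|_1\le\sqrt pR\le12pM\eta\le t_{5p}$. If $t_{j-1}<\|\Delta\|_1\le t_j$ for some $j\ge1$, then $D(\Delta)+\eta\|\Delta\|_1\ge\E D(\Delta)$, and \eqref{mean} gives the required inequality. Otherwise $\|\Delta\|_1\le t_0=M\eta/2$. By convexity $D(\Delta)\ge-\langle\zeta,\Delta\rangle$, and hence
\[
 D(\Delta)+\eta\|\Delta\|_1\ge\frac\eta2\|\Delta\|_1\ge M^{-1}\|\Delta\|_1^2\ge M^{-1}\|\Delta\|^2 .
\]
Thus Assumption \ref{ass-growth} holds on the event \eqref{event}.
\end{proof}

\end{document}
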